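# The Comparison Cost of Relative Error Order Sketches over Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many comparisons per update a comparison-based order sketch needs if it retains $s$ elements and answers each rank query with relative error $\epsilon\le 1/4$ and confidence $1-\delta\ge 1/2$. Let

$$\ell(k)=\log_2\max\Big\{1,\ \min\Big\{\frac1\epsilon,\ \frac{\ln(2/\delta)}{\epsilon^2k}\Big\}\Big\}.$$

We convert any sketch with parameters $(\epsilon/3,\delta/2)$ and space $s$ into one with parameters $(\epsilon,\delta)$ and space $O(s)$ that makes at most $\ell(s)+O(1)$ comparisons in every update. Conversely, if $s\ge1/\epsilon$ and the stream length is at least $s/\epsilon$, every sketch needs $(1-\delta)\ell(s)-O(1)$ expected comparisons per element on some stream. For $\delta\le1/\log_2(1/\epsilon)$, the bounds differ by an additive constant.

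We also determine how the cost depends on the rank $k\ge s$ that an element has on arrival. If $s\ge\ln(2/\delta)\log_2(1/\epsilon)$, our sketch spends $\ell(k)+O(1)$ expected amortised comparisons on such an element. On streams of length at least $k/\epsilon$, the lower bound also holds with $k$ in place of $s$.

## 1 Introduction

Order statistics of a data stream are used in network monitoring, risk measurement and query processing. These applications care most about the tail of the distribution, so a request for rank $r$ should be answered within $\epsilon r$. A sketch for this task has to be small, and it has to keep up with the stream.

Zhang, Lin, Xu, Korn and Wang [16] gave two such sketches. The first, MR, keeps $\Theta(n_0)$ sampled elements in each of its layers, where

$$n_0=\epsilon^{-2}\ln(2/\delta).$$

The second, MRC, compresses each layer and filters out arrivals above a cut-off element. In their experiments MRC was much smaller than MR, and also slower. Later work has brought the space close to optimal [4, 7, 8]. The best update time stated for these sketches is $O(\log\frac1\epsilon+\log\log N)$, for constant $\delta$ and stream length $N$ [4, 7].

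Does a smaller sketch have to work harder? If so, which elements cause the work? We answer both questions, measuring work by the comparisons made during updates. Our contributions are as follows.

1. We give a front end for an arbitrary sketch of space $s$. It changes the space, precision and failure probability by constant factors, and it makes at most $\ell(s)+O(1)$ comparisons in each update (Theorem 1(a)).
2. If $s\ge\ln(2/\delta)\log_2(1/\epsilon)$, the same front end adapts to the stream. An element arriving with rank $k$ costs $\ell(\max\{s,k\})+O(1)$ comparisons, expected and amortised (Theorem 1(b)). In the average-case model of [16], this is $O(1)$ once $N\ge n_0$.
3. For every $k\ge\max\{s,1/\epsilon\}$ and $N\ge k/\epsilon$, we prove a lower bound of $(1-\delta)\ell(k)-O(1)$ expected comparisons per element, on streams whose arrival ranks are about $k$ (Theorem 2). The sketch may use unlimited memory for anything other than elements.

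Thus, for feasible space $s$ between $\epsilon^{-1}\ln(2/\delta)$ and $n_0$, with $N\ge s/\epsilon$ and $\delta\le1/\log_2(1/\epsilon)$, the optimal cost is $\log_2(n_0/s)\pm O(1)$. It falls at the rate of one comparison per doubling of memory. As $\epsilon\to0$, the size $n_0$ of one MR layer is, up to a constant factor, the least memory that permits a bounded number of comparisons per update.

Section 2 gives definitions and related work. Section 3 presents an approximate sorting procedure, and Section 4 builds the front end from it. Section 5 proves the lower bound. Section 6 concludes.

## 2 Background Information

Table 1 lists our notation. Throughout, $0<\epsilon\le1/4$ and $0\le\delta\le1/2$. We write $\log$ for $\log_2$, and all constants in $O(\cdot)$ are absolute.

**Table 1. Notation**

| Notation | Definition |
|---|---|
| $N$ | upper bound on the stream length |
| $s$ | number of elements that may be retained |
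| $R(z)$ | number of stream elements not greater than $z$ |
| $r_t$ | arrival rank: the rank of the $t$th element among the first $t$ |
| $\lambda$ | $\ln(2/\delta)$, or $\infty$ if $\delta=0$ |
| $n_0$ | $\lambda/\epsilon^2$ |
| $g(k)$ | $\max\{1,\min\{1/\epsilon,\ n_0/k\}\}$ |
| $\ell(k)$ | $\log g(k)$ |

### 2.1 Problem Statement

Elements come from a totally ordered set, with ties broken by arrival time. As in [16], a *rank-element (RE) query* gives a rank $r$. An answer is correct if it is an element whose rank is within $\epsilon r$ of $r$.

An *$(\epsilon,\delta)$-sketch with space $s$* is a randomised one-scan algorithm with the following properties.

- It retains at most $s$ elements between updates.
- It learns about elements only by comparing two that it holds. Its other memory is unrestricted.
- For each fixed stream of length $n\le N$ and each fixed $r\le n$, it returns a retained element that answers the query $r$ correctly with probability at least $1-\delta$.

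**Problem Description.** Given $\epsilon,\delta$ and $s$, minimise the number of comparisons made during updates. Comparisons made while answering a query are not charged.

**Example 1.** Let $\delta=\epsilon$, $s=\epsilon^{-3/2}$ and $N=\epsilon^{-3}$, with $\epsilon$ small. Binary search among the retained elements costs about $\frac32\log\frac1\epsilon$ comparisons per update. Our results show that the optimum is $\frac12\log\frac1\epsilon+\log\log\frac1\epsilon\pm O(1)$. The same sketch makes $O(1)$ expected comparisons per element when the order is random.

### 2.2 Related Work

**Relative error sketches.** MR [16] uses space $O(n_0\log\epsilon^2N)$. Zhang and Wang [15] gave a deterministic sketch with space $O(\epsilon^{-1}\log^3\epsilon N)$. Randomised bounds were improved by Cormode et al. [4], Gribelyuk et al. [8], and Domes and Veselý [7]. For $\delta\le1/8$, the sketch of [7] estimates any fixed $R(z)$ within a factor $1\pm\epsilon$, with confidence $1-\delta$, in space

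$$O\Big(\tfrac1\epsilon\log(\epsilon N)\,\log\log\tfrac1\delta\,\big(\log\tfrac1\epsilon+\log\log\epsilon N+\log\log\tfrac1\delta\big)\Big).\tag{1}$$

Its amortised update time is $O(\log\frac1\epsilon+\log\log\epsilon N+\log\log\log\frac1\delta)$. Its estimates are prefix sums of weights of retained elements, so it also answers RE queries after a constant-factor change of $\epsilon$ and $\delta$. Any of these sketches can serve as our back end.

**Update costs.** Ivkin et al. [9] reduce the worst-case update time of additive error sketches. Under additive error, most of a long stream can be skipped by sampling [11], so the amortised question does not arise. Dobkin and Munro [6] determined the comparison cost of exact offline multiple selection up to a constant factor. Chan [3] proved time-space trade-offs for exact selection from a read-only array or in several passes. The lower bounds for approximate quantile sketches in [5, 11] concern space. We know of no published trade-off between space and comparisons for relative error sketches.

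**Techniques we use.** Halving a sorted list goes back to Munro and Paterson [13], and its randomised form is used in [1, 11]. Our geometrically growing list lengths resemble the capacities in [11]. Protecting the smallest elements from halving is from [4]. The layered sampler and cut-off elements are adapted from [16].

In the lower bound, moving discarded elements is a standard device [5, 13]. The change of variables in Lemma 4 is Stanley's transfer map [14]. Kahn and Kim [10] used the associated polytope volumes in the analysis of sorting.

### 2.3 Preliminaries

We use four standard facts.

**P1.** The $j$ smallest of $n$ elements can be found with $O(n)$ comparisons [2].

**P2** (Azuma's inequality). Let $X$ be a sum of martingale differences whose absolute values are bounded by constants $w_i$. Then $\Pr[|X|>t]\le2\exp(-t^2/(2\sum w_i^2))$.

**P3.** A sum $X$ of independent $0/1$ variables with mean $\mu$ has variance at most $\mu$. Also, $\Pr[X\ge\kappa]\le(e\mu/\kappa)^\kappa$ for every integer $\kappa\ge1$.

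**P4.** Let $Z$ count the heads in $a$ fair coin tosses, with $a$ even. Each value of $Z$ has probability at most $1/\sqrt a$. For integers $0\le t\le a/8$, we have $\Pr[Z\ge a/2+t]\ge\frac1{15}e^{-16t^2/a}$ [12, Proposition 7.3.2].

## 3 Graded Sorting

This section turns a batch of $B$ elements, with $B$ a power of two, into a sorted weighted list of total weight $B$. The effort spent on an element depends on its value.

### 3.1 The Algorithm

We are given an integer $L\ge0$ and *cut-offs* $p_0\ge p_1\ge\dots\ge p_{L-1}$, each an element or $+\infty$. Put $p_L=-\infty$. The *grade* of a value $z$ is

$$c(z)=\min\{c:\ z\ge p_c\}.$$

The values of one grade form an interval, and smaller values have higher grades.

An *item* is an element with a weight, and a *run* is a sorted list of items. To *halve* a sorted list of equally weighted items, pair consecutive items, leaving one untouched if their number is odd. One fair coin decides whether the first or the second item of every pair survives. Survivors double their weight.

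**Algorithm 1: Graded Sorting**

1. By repeated median selection, split the batch into its minimum and the *blocks* of ranks $(M,2M]$, for $M=1,2,4,\dots,B/2$.
2. In a block of size $M$, start with $M$ runs, each holding one item of weight 1. For rounds $i=0,1,\dots,\log M$:
   - **Merge.** If $i\ge1$, merge the runs in pairs.
   - **Label.** If $i\le L$, scan the unlabelled items of each run from the largest downwards. Label them with grade $i$ until one smaller than $p_i$ is met.
   - **Halve.** In each run, take each grade $c$ and each $h\ge0$ with $c+3(h+1)\le i$, in increasing order of $h$. Halve the items of grade $c$ and weight $2^h$.
3. Output the minimum, with weight 1, followed by the final runs of the blocks in order.

After round $i$, a block has $M/2^i$ runs, and exactly the items of grade at most $i$ are labelled. So every halving acts on labelled items and needs no comparisons.

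### 3.2 Quality of the Output

**Lemma 1.** *Fix the batch, the cut-offs and a value $z$. Let $\rho$ be the number of batch elements not greater than $z$. The output weight at or below $z$, minus $\rho$, is a sum of martingale differences bounded by constants $w_i$ with*

$$\sum w_i\le\sum w_i^2\le\rho\,2^{-c(z)-1}.$$

*Proof.* A halving at weight $2^h$ changes the weight at or below $z$ only if $z$ separates one of its pairs. At most one pair is separated, and the change is then $+2^h$ or $-2^h$ with equal probability.

A separated pair has grade $c=c(z)$. It also lies in a block with elements on both sides of $z$. There is at most one such block, and its size $M$ is at most $\rho$. In that block, the number of scheduled halvings of grade $c$ and weight $2^h$ is at most

$$\sum_{i\ge c+3h+3}M2^{-i}=M2^{-c-3h-2}.$$

Hence $\sum w_i^2\le\sum_{h\ge0}4^hM2^{-c-3h-2}=M2^{-c-1}$. Every $w_i$ is at least 1, so $\sum w_i\le\sum w_i^2$. □

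### 3.3 Comparison Complexity

**Lemma 2.** *Algorithm 1 always makes at most $\sum_xc(x)+O(B)$ comparisons, where $x$ ranges over the batch.*

*Proof.* Step 1 costs $O(B+B/2+\cdots)=O(B)$ by P1. Consider a block of size $M$. A labelling comparison either labels an element or ends the scan of a run, so there are at most $3M$ of them.

The merges of round $i+1$ cost at most one comparison for each item surviving round $i$. Call such an item, of grade $c$ and weight $2^h$, a *leftover* if $c+3(h+1)\le i$. A run contains at most one leftover for each $(c,h)$, and so at most $i^2$ in all. Leftovers therefore cost at most $\sum_iMi^22^{-i}=6M$.

Any other item has $2^{-h}\le\min\{1,2^{1-(i-c)/3}\}$. It represents $2^h$ original elements of its own grade, and we divide its cost equally among them. Over all rounds, an original element of grade $c$ pays at most

$$(c+3)+\sum_{j\ge0}2^{-j/3}<c+8.$$

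Summing over the blocks proves the lemma. □

## 4 Comparison Reduction Algorithm

**Overview.** We keep the smallest $\Theta(s)$ elements exactly, so errors affect only ranks above $s$. The other elements are sorted in batches by Algorithm 1. A small sampler supplies cut-offs that give an element of rank $k$ a grade of about $\ell(k)$. Each sorted batch is then merged with the contents of an existing sketch. The batch is as large as that sketch, so the merge costs $O(1)$ comparisons per element.

### 4.1 The Algorithm

Let $A$ be an $(\epsilon/3,\delta/2)$-sketch with space at most $s$. Let $B$ be the least power of two with $B\ge s$, and let $L=\lceil\ell(s)\rceil+5$.

If $s<\lambda\log(1/\epsilon)$, we set $p_0=\dots=p_{L-1}=+\infty$ permanently.

Otherwise we use a sampler. Let $\kappa=\lceil4\lambda\rceil$, and let $2^H$ be the least power of two that is at least $64/\epsilon^2$. Then $6\le\kappa\le5\lambda$ and $L\le H$. Let $\Sigma_H$ be the set of all stream positions. Obtain $\Sigma_c$ by pairing consecutive positions of $\Sigma_{c+1}$ and keeping a random one from each pair. Thus $\Sigma_c$ contains one uniform position from each group of $2^{H-c}$ consecutive positions, independently across groups.

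For $c<L$, we retain the $\kappa$ smallest elements seen at positions in $\Sigma_c$. The cut-off $p_c$ is the $\kappa$th smallest, or $+\infty$ if there are fewer than $\kappa$. The cut-offs are non-increasing both in $c$ and in time.

**Algorithm 2: Comparison Reduction**

Cut the stream into *periods* of $B$ arrivals. After each period:

1. Refresh the cut-offs, if the sampler is in use.
2. Pool the new elements with the *reserve*, which is initially empty. The $B$ smallest become the new reserve. The others, if any, form a batch.
3. Run Algorithm 1 on the batch.
4. Merge its output with the sorted list of elements retained by $A$. Then feed $A$ with $w$ copies of each item of weight $w$.

Spread these steps over the updates of the next period.

*Query.* Finish any pending steps. Feed the reserve and the elements of the incomplete period to a copy of $A$, and return its answer.

The merge in Step 4 determines the outcome of every comparison that $A$ can request during that step. So $A$ is simulated with no further comparisons, and the order of its retained elements remains known. The front end itself does not use $N$.

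**Theorem 1.** *Let $A$ be an $(\epsilon/3,\delta/2)$-sketch with space at most $s$. Then Algorithm 2 is an $(\epsilon,\delta)$-sketch with space $O(s)$, and:*

*(a) every update makes at most $\ell(s)+O(1)$ comparisons;*

*(b) if $s\ge\lambda\log(1/\epsilon)$, then on every stream of length $n\le N$ the expected number of comparisons is at most*

$$\sum_{t=1}^n\ell(\max\{s,r_t\})+O(n).$$

We prove the precision in Section 4.2 and the remaining claims in Section 4.3.

### 4.2 Precision

Fix a stream of length $n$, and put $\gamma=\epsilon/3$. At query time, the copy of $A$ has received a *derived stream*, also of length $n$. Let $R'(z)$ count its elements that are not greater than $z$, including copies.

**Lemma 3.** *For each fixed stream element $z$, $\Pr[|R'(z)-R(z)|>\gamma R(z)]\le\delta/4$.*

*Proof.* Write $R=R(z)$. Every batch element is larger than $B$ other elements. Hence there is no error if $R\le B$, and we may assume $R>s$. Let

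$$G=32\min\{1/\epsilon,\ n_0/R\}.$$

We first show that, except with probability $\delta/8$, we have $2^{c(z)}\ge G$ in every batch. Grade $L$ satisfies this, because $2^L\ge32g(s)\ge G$. That settles the case without the sampler.

With the sampler, let $c$ be the largest grade with $2^c<G$. If there is none, we are done. The number of elements not greater than $z$ at positions in $\Sigma_c$ has mean

$$R\,2^{c-H}\le32n_0\cdot\epsilon^2/64=\lambda/2\le\kappa/8.$$

By P3, it reaches $\kappa$ with probability at most $(e/8)^\kappa\le e^{-4\lambda}\le\delta/8$. Otherwise $z<p_c$ at all times, so $c(z)>c$ in every batch.

Now condition on sample positions for which $2^{c(z)}\ge G$ in every batch. All batches and cut-offs are then fixed. The batches are disjoint, so Lemma 1 writes $R'(z)-R$ as a sum of martingale differences with

$$\sum w_i\le\sum w_i^2\le R/(2G).$$

If $G=32/\epsilon$, the error is always at most $\epsilon R/64$. If $G=32n_0/R$, then P2 bounds the failure probability by

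$$2e^{-\gamma^2RG}=2e^{-32\lambda/9}\le\delta/8.\qquad\square$$

Consider a query $r$. Let $u=\lceil(1-\epsilon)r\rceil-1$ and $v=\lfloor(1+\epsilon)r\rfloor$. Apply Lemma 3 to the elements of ranks $u$ and $v$, where they exist. The derived stream is independent of the coins of $A$. So with probability at least $1-\delta$, both estimates are accurate and $A$ returns a copy whose derived rank $r'$ is within $\gamma r$ of $r$.

If the returned element had true rank at most $u$, then

$$r'\le(1+\gamma)u<(1+\gamma)(1-\epsilon)r\le(1-\gamma)r.$$

If it had true rank greater than $v$, then

$$r'\ge(1-\gamma)v+1>(1-\gamma)(1+\epsilon)r\ge(1+\gamma)r.$$

Both are impossible, so the answer is correct.

### 4.3 Space and Comparison Complexities

The reserve, the pending period and the current period hold at most $3B$ elements. The sketch $A$ holds at most $s$. The sampler, when used, holds $\kappa L=O(\lambda\log\frac1\epsilon)=O(s)$. The total space is $O(s)$.

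In one period, $\Sigma_c$ gains at most $B2^{c-H}+1$ positions. By P1, Step 1 costs $O(B+\kappa L)=O(B)$ comparisons. Steps 2 and 4 also cost $O(B)$. By Lemma 2, a period costs at most

$$\sum_{x\text{ in the batch}}c(x)+O(B).\tag{2}$$

Since $c(x)\le L\le\ell(s)+6$, spreading this over $B$ updates proves (a).

For (b), consider an element $x$ of arrival rank $r$ that enters a batch. The cut-offs used for that batch reflect all arrivals up to and including $x$. Among those arrivals, the number sampled by $\Sigma_c$ and not greater than $x$ has mean $\mu_c=r2^{c-H}$. If $c(x)>c$, this number is less than $\kappa$. When $\mu_c\ge2\kappa$, Chebyshev's inequality therefore gives $\Pr[c(x)>c]\le4/\mu_c$.

Let $c^*$ be the least integer $c\ge0$ with $\mu_c\ge2\kappa$. Since $\kappa\le5\lambda$ and $2^H\le128/\epsilon^2$, we have $c^*\le\max\{0,\log(n_0/r)\}+12$. Moreover,

$$E[c(x)]\le c^*+\sum_{c\ge c^*}4/\mu_c\le c^*+1.$$

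Together with $c(x)\le\ell(s)+6$, this gives $E[c(x)]\le\ell(\max\{s,r\})+13$. Summing (2) over the periods proves (b) and completes the proof of Theorem 1. □

**Corollary 1.** *Under the assumptions of Theorem 1(b), suppose $N$ distinct elements arrive in uniformly random order. Then Algorithm 2 makes at most $\ell(N)+O(1)$ expected comparisons per element. This is $O(1)$ if $N\ge n_0$.*

*Proof.* Here $r_t$ is uniform on $\{1,\dots,t\}$, and

$$\ell(\max\{s,r_t\})\le\ell(N)+\log(N/t)+\log(t/r_t).$$

Since $j!\ge(j/e)^j$, each of the last two terms averages at most $\log e$. □

### 4.4 Final Notes

Theorem 1 counts comparisons only, and $A$ still does bookkeeping for every copy. Under an extra condition, that work can be avoided too, at a constant-factor loss in comparisons.

Suppose $A$ estimates ranks by prefix sums of weights, as in [4, 7]. Let its amortised update time be at most $W$, a power of two. Switch off the sampler and replace Step 4 by insertions into two instances of $A$. An item of weight $w<W$ enters the first as $w$ copies. An item of weight $w\ge W$ enters the second as $w/W$ copies. The first estimate plus $W$ times the second approximates $R'$, so the precision is preserved after rescaling $\epsilon$ and $\delta$ by constants.

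In a block with $M\ge2^{L+3}W^3$, the only output items lighter than $W$ are leftovers. They have distinct weights, which total less than $W$. A period therefore causes $O(B/W+g(s)W^3+W\log B)$ insertions. If $s=\Omega(g(s)W^4)$, the amortised running time is $O(1+\ell(s))$. In particular, adding $O(n_0)$ space to (1) gives constant amortised update time.

## 5 The Lower Bound

**Theorem 2.** *Let $k\ge\max\{s,1/\epsilon\}$ be an integer, and let $N\ge k/\epsilon$. For every $(\epsilon,\delta)$-sketch with space $s$, there is a stream of length $N$ on which the expected number of comparisons is at least*

$$N\big((1-\delta)\ell(k)-60\big).$$

*Every element of this stream after the first $k$ has arrival rank in $(k,2k]$.*

The proof has two parts. Comparing most elements with a very close neighbour takes many comparisons (Section 5.2). A sketch that avoids such comparisons discards elements whose positions remain too uncertain (Section 5.3). We apply the second argument at many time scales, because the sketch may keep some elements until they matter less.

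### 5.1 The Hard Stream

Write $g=g(k)$ and $\ell=\ell(k)$. We may assume $\ell>60$. Then

$$\beta:=k/g=\max\{\epsilon k,\ \epsilon^2k^2/\lambda\}\ge1.$$

The stream begins with $k$ elements that are smaller than all later ones. It continues in *segments* of $k$ elements, the last possibly incomplete. An element $x$ of segment $i$ has value $U_x-i$, where the *offsets* $U_x$ are independent and uniform on $(0,1)$. Each segment lies below the previous one, so the arrival ranks are as claimed.

There are $m=\lfloor N/k\rfloor-1\ge1/(2\epsilon)\ge g/2$ complete segments. From now on, $x$ ranges over their $mk$ elements. Let $T$ count the comparisons made up to the end of segment $m$, and call the sequence of their outcomes the *transcript*. We may assume that no pair is compared twice.

Two elements are *partners* if they belong to the same segment and one of these $T$ comparisons is between them. Let $U_x^-$ be the largest offset of a partner smaller than $x$, or 0 if there is none. Let $U_x^+$ be the smallest offset of a larger partner, or 1 if there is none. The *gap* of $x$ is

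$$Y_x=U_x-U_x^-.$$

### 5.2 Small Gaps Require Comparisons

**Lemma 4.** *Let $f\ge0$ be bounded, with $\int_0^\infty f\le1$, and bounded away from zero on $(0,1)$. Then $E[T]\ge\sum_xE[\log f(Y_x)]$.*

*Proof.* Fix the coins, and extend $f$ by zero to negative arguments. The transcripts $\pi$ form a prefix-free set of binary strings, so $\sum_\pi2^{-|\pi|}\le1$.

Let $O_\pi$ be the set of offset vectors that produce $\pi$. The transcript determines the partners and the order of each pair of partners. Number the elements so that the smaller partner always comes first. On $O_\pi$, each $U_x^-$ is then a fixed function of the offsets of elements numbered before $x$. Extend the domain of integration to $\mathbb R^{mk}$ and integrate the variables from last to first. This gives

$$\int_{O_\pi}\prod_xf(U_x-U_x^-)\,dU\le1.$$

Hence $E[2^{-T}\prod_xf(Y_x)]\le1$. Apply Jensen's inequality to the logarithm, and average over the coins. □

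For an integer $q\ge1$, divide the value range of each segment into $q$ equal *cells*. Call $x$ *$q$-isolated* if it has no partner in its own cell.

**Lemma 5.** *For $\theta>0$, $\Pr[Y_x>\theta]\le\Pr[x\text{ is }q\text{-isolated}]+2/(q\theta)$.*

*Proof.* Condition on the coins, the transcript and all other offsets. Then $U_x$ is uniform on $(U_x^-,U_x^+)$. The event $Y_x>\theta$ requires this interval to be longer than $\theta$. If $x$ is not isolated, then $U_x$ is within $1/q$ of an end of the interval. So both events occur together with probability at most $2/(q\theta)$. □

### 5.3 Precision Requires Small Gaps

Fix an integer $d\ge8$ with $d^6\le g$. Let $\Delta=2\epsilon dk$, and let $a$ be the least even integer with $a\ge d^5\beta$. By the definition of $\beta$,

$$1\le\Delta\le2d\beta,\qquad a\le2d^5\beta,\qquad\Delta^2\le4d^2\lambda\beta.\tag{3}$$

Let $Z$ count the heads in $a$ fair tosses, and put $\phi=\inf_{y\in\mathbb R}\Pr[|Z-y|>\Delta]$.

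**Lemma 6.** *If $p\in[0,1]$ and $p\phi\le\delta$, then $p\le\delta+6/d$.*

*Proof.* Suppose first that $\lambda\le d$. Then $\Delta^2\le4a/d^2$ by (3), and P4 gives

$$1-\phi\le(2\Delta+1)/\sqrt a\le3\Delta/\sqrt a\le6/d.$$

Hence $p\le p\phi+(1-\phi)\le\delta+6/d$.

Now suppose $\lambda>d$. Let $t=\lfloor\Delta\rfloor+1$, so that $t\le2\Delta\le a/8$. By symmetry and P4, $\phi\ge\frac1{15}e^{-16t^2/a}>0$. If $\delta=0$, this forces $p=0$. Otherwise $16t^2/a\le256\lambda/d^3\le\lambda/2$, and

$$p\le15\,\delta e^{\lambda/2}=30e^{-\lambda/2}\le30e^{-d/2}\le6/d.\qquad\square$$

**Lemma 7.** *For $q=\lfloor g/d^6\rfloor$, the expected fraction of $q$-isolated elements is at most $\delta+11/d$.*

*Proof.* Take a segment $i\le m-4d$, and let $\tau_i$ be the end of segment $i+d-1$. Fix a cell $I$ of segment $i$, with midpoint $z$. Let $F$ be the set of elements in $I$ that, at time $\tau_i$, are not retained and have never been compared with another element in $I$.

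*A test query.* Consider a second stream that agrees with the first up to $\tau_i$. It then ends with $3dk$ increasing *probe* elements placed immediately above $z$, with no earlier element between $z$ and any probe. Its length is $(i+4d)k\le N$. Ask the query $r=2dk$.

Let $\rho$ be the number of elements below $z$. They belong to the initial $k$ elements or to segments $i,\dots,i+d-1$. Hence $\rho\le(d+1)k<1.5dk$. The probes occupy ranks $\rho+1,\dots,\rho+3dk$, while every correct answer has rank in $[1.5dk,2.5dk]$. So the sketch is correct only if it returns the $j$th probe for some $j$ with

$$|\rho+j-r|\le\Delta.$$

Condition on the coins, the transcript up to $\tau_i$, the set $F$, and the offsets of all elements outside $F$. Moving members of $F$ within $I$ changes no comparison outcome. It therefore changes neither the retained set nor $F$. Thus the members of $F$ are conditionally independent and uniform in $I$.

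The rest of the execution involves only retained elements and probes, so the conditioning fixes the answer. Meanwhile $\rho$ is a constant plus the number of heads in $|F|$ fair tosses. If $|F|\ge a$, condition also on all but $a$ of these tosses. The answer is then wrong with probability at least $\phi$.

The second stream is independent of the sketch's coins, so $\Pr[|F|\ge a]\,\phi\le\delta$. By Lemma 6,

$$\Pr[|F|\ge a]\le\delta+6/d.$$

*The size of $F$.* The number $X$ of elements in $I$ is binomial with mean $\mu=k/q\ge d^6\beta$. Since $|F|\le X$,

$$E|F|\le a+\mu\Pr[|F|\ge a]+E|X-\mu|\le\frac{2\mu}d+\mu\Big(\delta+\frac6d\Big)+\sqrt\mu\le\mu\Big(\delta+\frac9d\Big).$$

*Counting.* Return to the original stream. Every isolated element is of one of three kinds.

- It belongs to the set $F$ of its cell. These form an expected fraction at most $\delta+9/d$.
- It belongs to a segment $i\le m-4d$ and is retained at $\tau_i$. It was then retained at the ends of $d$ segments. At most $s\le k$ elements are retained at each of the $m$ segment ends, so these form a fraction at most $1/d$.
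- It belongs to the last $4d$ segments. These form a fraction $4d/m\le8d/g\le1/d$.

Adding the three bounds proves the lemma. □

*Proof of Theorem 2.* Let $J=\lfloor\ell/8\rfloor$. For $3\le j<J$, put $\theta_j=2^{7j+1}/g$ and apply Lemmas 5 and 7 with $d=2^j$. Since $q\ge g/(2d^6)$, we have $q\theta_j\ge d$. Therefore

$$\frac1{mk}\sum_x\Pr[Y_x>\theta_j]\le\delta+13\cdot2^{-j}.\tag{4}$$

Use Lemma 4 with

$$f=\tfrac12\,\mathbf 1_{(0,1)}+\sum_{j=3}^{J-1}\frac{2^{-j}}{\theta_j}\,\mathbf 1_{(0,\theta_j]},$$

whose integral is at most $3/4$. For $y\in(0,1)$, let $\nu(y)$ count the indices $3\le j<J$ with $\theta_j<y$. Then

$$\log f(y)\ge8J-25-8\nu(y).$$

Indeed, if $\nu(y)<J-3$, the term $j=\nu(y)+3$ gives $\log f(y)\ge\ell-8j-1$. If $\nu(y)=J-3$, the first term gives $\log f(y)\ge-1$.

By (4), the average of $E[\nu(Y_x)]$ is at most $\delta J+13/4$. Hence

$$\frac{E[T]}{mk}\ge8J(1-\delta)-51\ge(1-\delta)\ell-59.$$

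Finally, $N\ge mk\ge(1-2\epsilon)N$ and $2\epsilon\ell\le2\epsilon\log(1/\epsilon)\le1$. So $E[T]\ge N((1-\delta)\ell-60)$. Some fixed choice of offsets attains this bound. □

### 5.4 Summary

Let $T^*(s)$ be the least expected number of comparisons per element that an $(\epsilon,\delta)$-sketch with space $s$ can guarantee on all streams of length $N$. Let $S$ be the least space of an $(\epsilon/3,\delta/2)$-sketch. It is bounded by (1) for $\delta>0$, and by $O(\epsilon^{-1}\log^3\epsilon N)$ for $\delta=0$ [15].

**Corollary 2.** *There is an absolute constant $C$ such that, whenever $C\max\{S,1/\epsilon\}\le s\le\epsilon N$,*

$$(1-\delta)\ell(s)-60\le T^*(s)\le\ell(s)+O(1)\qquad\text{and}\qquad T^*(s)=\Theta(1+\ell(s)).$$

*If also $\delta\le1/\log(1/\epsilon)$, then $|T^*(s)-\ell(s)|=O(1)$.*

*Proof.* Apply Theorem 1 with space $s/C$, noting that $\ell(s/C)\le\ell(s)+\log C$. Apply Theorem 2 with $k=s$. The last claim follows because $\delta\ell(s)\le1$.

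For the $\Theta$ bound, it remains to show $T^*(s)\ge1/8$. On any stream, an element is discarded without ever being compared with probability at most $\delta$. Otherwise, making it the minimum would defeat the query $r=1$. So at least $N/2-s\ge N/4$ elements are compared in expectation, and each comparison involves two elements. □

**Remark.** Some factor like $1-\delta$ is unavoidable in a bound on expected cost. Given space for failure probability $\delta/2$, a sketch may abandon the stream at the outset with probability $\delta/2$. Its expected cost is then at most $(1-\delta/2)\ell(s)+O(1)$.

## 6 Conclusions

Compressing a relative error order sketch has an unavoidable price in comparisons. For feasible space $s\le\epsilon N$ and $\delta\le1/\log(1/\epsilon)$, that price is $\ell(s)\pm O(1)$ per element. A single front end attains it for any underlying sketch. When $s\ge\lambda\log(1/\epsilon)$, the front end also pays only $\ell(k)+O(1)$ in expectation for an element arriving at rank $k\ge s$, and Theorem 2 matches this at each such $k\le\epsilon N$.

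Our bounds are asymptotic. We have neither optimised the additive constants nor evaluated the algorithm experimentally. It remains open to find the exact price of elements that arrive with rank far below $s$, and the best trade-off when queries are frequent and their comparisons are also charged.
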